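\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{auxlemma}{Lemma}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\MS}{\texttt{MotionSynthesize}}

\title{A Short Proof of the Miculescu--Karaman Guarantees\\ for Polling-systems-based Intersection Coordination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Miculescu and Karaman proposed to steer autonomous vehicles through an unsignalized two-lane intersection by simulating a polling system and replanning the trajectories at each arrival. In their model, identical vehicles with speed bound $v_m$ and acceleration bound $a_m$ enter a control region at full speed, and a vehicle that cannot avoid the one in front is diverted. They proved that, if the control region has length at least $2v_m^2/a_m$ and the polling policy is regular, then every planning problem is feasible, no collision occurs, and no vehicle is delayed longer than the corresponding customer waits. We give a short, elementary proof of this theorem, for the same algorithm and the same length. We identify each plan as the greatest trajectory below an explicit function, and show that rescheduling leaves the past of this trajectory unchanged. Regularity is not needed: the proof covers every deterministic, non-anticipating policy that serves each queue in order of arrival and empties the queues when arrivals stop.
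\end{abstract}

\section{Introduction}

Autonomous vehicles can share an intersection without a traffic light if they adjust their speeds on the approach and cross at agreed times. Choosing the times is a queueing problem. Meeting them is a control problem, which is delicate because later arrivals may change the times while the vehicles are already moving.

Miculescu and Karaman~\cite{MK} showed that the two problems can be separated. Their algorithm takes the crossing times from a polling system~\cite{Takagi}, and keeps each vehicle as close to the intersection as its crossing time and its predecessor allow. Vehicles enter a control region at full speed, and are diverted if they cannot avoid the vehicle in front. Their main theorem assumes that the control region has length at least $2v_m^2/a_m$, where $v_m$ and $a_m$ bound speed and acceleration. It also assumes that the policy is \emph{regular}, meaning that an arrival never changes the relative service order of the other customers. It concludes that replanning always succeeds, that there are no collisions, and that each delay is at most the corresponding wait in the polling system.

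The proof in~\cite{MK} repairs the old trajectories after each arrival. It passes through more than a dozen auxiliary statements and several case analyses, and it uses Pontryagin's minimum principle and Filippov's theorem. Two of its ingredients have counterparts here: the optimal trajectory dominates all feasible ones pointwise, and a rescheduled vehicle is at least $2v_m/a_m$ time units from crossing.

Later work has concentrated on explicit trajectories. Timmerman and Boon~\cite{TB} give closed forms for the exhaustive and gated policies, under which a vehicle slows down at most once. For feasibility under rescheduling they refer to~\cite{MK}. Joshi, Boon and Borst~\cite{JBB} treat mixed platoons of cars and trucks under the exhaustive policy, with a control region whose required length depends on the platoon. We know of no other proof of the theorem for all regular policies.

The tools we use have appeared in other settings. Taking the minimum of a free-flow motion and a shifted copy of the leader's motion is the idea of Newell's car-following model~\cite{Newell}. Zhou, Li and Ma~\cite{ZLM} develop such constructions under bounded acceleration, for known arrivals and a fixed signal plan.\footnote{We also recall a construction that smooths a minimum of upper bounds by braking arcs, for a schedule fixed in advance, from J.~van Riel's master's work at Eindhoven. We have not been able to verify this reference.} Consolini et al.~\cite{CLLM} solve a speed planning problem by finding the greatest element of its feasible set. Our Lemma~\ref{aux:envelope} is a one-dimensional variant of the known regularity of convex envelopes~\cite{KK,FZ}. We prove it by an averaging argument that is standard for obstacle problems; see~\cite[Lemma~4.2.3]{FR}.

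The contribution of this paper is a proof of the theorem in which no trajectory has to be repaired. From the current schedule alone we write down an upper bound on the position of each vehicle, which we call its ceiling. We then take the greatest trajectory below the ceiling on the whole time axis, past included. An arrival at time $t_0$ changes the ceilings only after $t_0+v_m/a_m$. Since a vehicle can stop within $v_m/a_m$ time units, the greatest trajectories change only after $t_0$. Hence every vehicle is already on the trajectory that the new schedule requires.

The proof uses only calculus and basic facts about convex functions of one variable. It treats all vehicles already on the road alike, wherever the newcomer is placed in the service order, and so it does not need regularity.

Section~\ref{sec:problem} recalls the model and Section~\ref{sec:control} the algorithm. Section~\ref{sec:analysis} states the feasibility lemma and derives the two guarantees from it. Section~\ref{sec:conclusions} concludes. The lemma is proved in the appendix.

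\section{Problem Definition}\label{sec:problem}

The model is that of~\cite{MK}. Two perpendicular lanes $k\in\{1,2\}$ carry vehicles of length $l$ and width $w$. The position $x$ of a front bumper along its lane obeys
\begin{equation}\label{eq:dynamics}
\ddot x=u,\qquad |u|\le a_m,\qquad 0\le \dot x\le v_m,
\end{equation}
with a measurable input $u$. Accordingly, a \emph{trajectory} is a differentiable function $x:\reals\to\reals$ whose derivative is $a_m$-Lipschitz and takes values in $[0,v_m]$.

The \emph{control region} of each lane is $[-L,0]$, and the intersection begins at position $0$. Vehicle $(i,k)$, the $i$th to enter lane $k$, is at position $-L$ with speed $v_m$ at its arrival time $t_{i,k}$. Its position is denoted by $x_{i,k}$. A vehicle at position $y$ occupies the rectangle $(y-l,y)\times(0,w)$ in lane~1, or $(0,w)\times(y-l,y)$ in lane~2.

\begin{definition}[Safety]
The system is safe at time $t$ if the rectangles of the vehicles that have entered by time $t$ are pairwise disjoint.
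\end{definition}

\begin{definition}[Delay]
Let $T_{i,k}$ be the time at which $x_{i,k}$ reaches $l+w$, or $\infty$ if it never does. The delay of vehicle $(i,k)$ is
\[
D_{i,k}:=T_{i,k}-t_{i,k}-(L+l+w)/v_m .
\]
\end{definition}

\section{Control Policy}\label{sec:control}

\subsection{Polling Systems and Their Simulation}\label{sec:polling}

Each vehicle entering lane $k$ adds a customer to queue $k$ of a polling system with one server. A service takes $s:=l/v_m$ time units, and a switch between the queues takes $r:=w/v_m$. A \emph{polling policy} directs the server. Throughout, a policy is deterministic, does not anticipate arrivals, serves each queue in order of arrival, and eventually serves every customer if arrivals stop. These conventions are implicit in the simulation procedure of~\cite{MK}.

At each arrival, the system is simulated as though nobody else will arrive. The \emph{schedule time} $\tau_{i,k}$ is the time at which the service of customer $(i,k)$ begins in this simulation. If that service has already begun, $\tau_{i,k}$ is its actual starting time. We use only the following properties of schedules.
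\begin{itemize}
\item[(P1)] $\tau_{i,k}\ge t_{i,k}$, and $\tau_{i,k}\ge\tau_{i-1,k}+s$ for $i>1$.
\item[(P2)] $|\tau_{i,1}-\tau_{j,2}|\ge s+r$ for all $i,j$.
\item[(P3)] If an arrival at time $t_0$ changes a schedule time, then its old and new values are both at least $t_0$.
\end{itemize}
The first two restate the service rules. The third holds because the old and the new simulation see the same arrivals before $t_0$, and hence start the same services before $t_0$.

\subsection{The Coordination Algorithm}

The \emph{crossing time} of vehicle $(i,k)$ is
\[
c_{i,k}:=\tau_{i,k}+L/v_m .
\]
The \emph{plan} of a vehicle is its actual motion up to the present, followed by the motion currently assigned to it. Vehicles keep speed $v_m$ once they reach the intersection. For bookkeeping, we also extend their motion backward at speed $v_m$ before arrival. Plans are then defined on all of $\reals$.

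When a vehicle enters at time $t_0$, the algorithm of~\cite{MK} adds its customer and recomputes the schedule. It then goes through each lane from front to back. Each vehicle with $c_{i,k}>t_0$ is assigned a solution of the problem \MS:
\begin{align*}
\text{minimize}\quad & \int_{t_0}^{c_{i,k}}|x(t)|\,dt\\
\text{subject to}\quad & \text{\eqref{eq:dynamics} on }[t_0,c_{i,k}],\\
& (x,\dot x)(t_0)=\text{the vehicle's current state},\\
& (x,\dot x)(c_{i,k})=(0,v_m),\\
& |x(t)-y(t)|\ge l\ \text{ for } t_0\le t\le c_{i-1,k}.
\end{align*}
Here $y$ is the updated plan of vehicle $(i-1,k)$, and the last constraint is absent when $i=1$. The vehicles follow their plans until the next vehicle enters.

\section{Analysis}\label{sec:analysis}

\subsection{Arrival model}\label{sec:arrivals}

The road is initially empty. In~\cite{MK}, the arrivals in each lane form a random point process on $[0,\infty)$ with gaps of at least $l/v_m$. We argue for each realization, and need only that a bounded interval contains finitely many arrivals. Simultaneous arrivals are processed one after the other.

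We keep the overcrowding rule of~\cite{MK}. A vehicle arriving at time $t_0$ enters only if some motion obeying~\eqref{eq:dynamics} from the state $(-L,v_m)$ stays at least $l$ behind the current plan of the vehicle in front, if there is one, for all $t\ge t_0$. Otherwise it is diverted, and it receives neither an index nor a customer.

\subsection{Assumption on road length}

Of the two assumptions in~\cite{MK}, regularity and road length, we retain only the second.

\begin{assumption}\label{as:length}
$L\ge 2v_m^2/a_m$.
\end{assumption}

\subsection{Main theoretical results: Safety and performance}

The statements below hold for every polling policy as in Section~\ref{sec:polling} and every arrival sequence as in Section~\ref{sec:arrivals}. They contain Lemma~IV.4 and Theorems~IV.5 and~IV.6 of~\cite{MK}. Both theorems rest on the following lemma.

\begin{lemma}[Feasibility]\label{lem:main}
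Under Assumption~\ref{as:length}, every \MS{} problem posed by the algorithm is feasible and has a unique minimizer. After each run of the algorithm, the plans satisfy
\begin{align}
x_{i,k}(t)&=v_m(t-c_{i,k}) &&\text{for } t\ge c_{i,k},\label{eq:cross}\\
x_{i,k}(t)&\le x_{i-1,k}(t)-l &&\text{for } t\in\reals,\ i>1.\label{eq:gap}
\end{align}
\end{lemma}

\begin{theorem}[Safety]
Under Assumption~\ref{as:length}, the system is safe at every time $t\ge0$.
\end{theorem}

\begin{proof}
The positions at time $t$ are given by the plans from the latest run. By~\eqref{eq:gap}, vehicles in the same lane do not overlap. Vehicles in different lanes overlap only if both positions lie in $(0,l+w)$. By~\eqref{eq:cross} and monotonicity, the plan of vehicle $(i,k)$ lies in that range exactly during $(c_{i,k},\,c_{i,k}+s+r)$. By (P2), two such intervals from different lanes are disjoint.
\end{proof}

\begin{theorem}[Performance]
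Let $W_{i,k}$ be the time that customer $(i,k)$ waits in the polling system before its service begins. Under Assumption~\ref{as:length}, every vehicle that enters satisfies
\[
D_{i,k}=W_{i,k}.
\]
\end{theorem}

\begin{proof}
Suppose the service begins at time $\tau$. Every schedule in force after $\tau$ has $\tau_{i,k}=\tau$. So~\eqref{eq:cross} gives $T_{i,k}=\tau+(L+l+w)/v_m$, and $D_{i,k}=\tau-t_{i,k}=W_{i,k}$. If the service never begins, then the crossing time always lies in the future, and both sides are infinite.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have reproved the safety and performance guarantees of Miculescu and Karaman in their model, with their bound on the road length and without their regularity assumption. The proof also explains the bound. The travel time $L/v_m$ has to cover two intervals of length $v_m/a_m$. One is the time in which a waiting vehicle accelerates to the intersection. The other is the time by which any vehicle must look ahead in order to brake. The second interval is needed only once, however long the queue.

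\section*{Appendix}

This appendix proves Lemma~\ref{lem:main}. We define the ceilings, state three intermediate results, and deduce the lemma. The three results are proved in Subsections A--C.

We fix a lane and omit its subscript. Inequalities between functions are pointwise, and hold on all of $\reals$ unless an interval is named. Put $b:=v_m/a_m$, so that Assumption~\ref{as:length} reads $L/v_m\ge 2b$.

The position of vehicle $i$ is limited by its arrival, by its crossing time, and by its predecessor. The first limit is the free-flow trajectory
\[
f_i(t):=-L+v_m(t-t_i).
\]
For the second, consider the trajectory that rests, accelerates fully, and passes position $0$ at time $0$ with speed $v_m$:
\[
G(t):=\begin{cases}
-v_mb/2, & t\le -b,\\
v_mt+a_mt^2/2, & -b\le t\le 0,\\
v_mt, & t\ge0.
\end{cases}
\]
For every trajectory $x$,
\begin{equation}\label{eq:launch}
(x,\dot x)(c)=(0,v_m)\quad\Longrightarrow\quad x\le G(\cdot-c).
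\end{equation}
Indeed, $\dot x(t)\ge\max\{0,\,v_m-a_m(c-t)\}=\dot G(t-c)$ for $t\le c$, and $\dot x(t)\le v_m=\dot G(t-c)$ for $t\ge c$. Integrating from $c$ gives~\eqref{eq:launch}.

Given a schedule, define the \emph{ceilings} by $g_0:=+\infty$ and
\begin{equation}\label{eq:ceiling}
g_i(t):=\min\{\,f_i(t),\ G(t-c_i),\ g_{i-1}(t)-l\,\}.
\end{equation}
The last term is the predecessor's ceiling, not its plan. Thus each $g_i$ with $i\ge1$ is a minimum of finitely many explicit trajectories. It may have corners, which the first result removes.

\begin{auxlemma}[Greatest trajectory]\label{aux:envelope}
Let $g$ be a minimum of finitely many trajectories, and suppose that some trajectory lies below $g$. Then there is a trajectory $E[g]\le g$ such that every trajectory $x\le g$ satisfies $x\le E[g]$.
\end{auxlemma}

The second result says that $E[g]$ looks at most $b$ time units ahead.

\begin{auxlemma}[Look-ahead]\label{aux:local}
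Let $g$ be as in Lemma~\ref{aux:envelope}. If a trajectory $x$ satisfies $x\le g$ on $(-\infty,t_0+b]$, then $x\le E[g]$ on $(-\infty,t_0]$.
\end{auxlemma}

The third says that the greatest trajectories realize the schedule.

\begin{auxlemma}[Fixed schedule]\label{aux:schedule}
For every schedule satisfying (P1), the trajectories $x_i=E[g_i]$ exist and satisfy~\eqref{eq:cross} and~\eqref{eq:gap}.
\end{auxlemma}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
We show by induction on the runs of the algorithm that each problem has a unique minimizer, and that
\begin{equation}\label{eq:invariant}
\text{after each run, the plan of every vehicle $i$ is }E[g_i],
\end{equation}
where the ceilings come from the latest schedule. Properties~\eqref{eq:cross} and~\eqref{eq:gap} then follow from Lemma~\ref{aux:schedule}.

Before the first run there are no vehicles. Consider a run at time $t_0$. For the vehicles that entered in earlier runs, let $\tau_i,c_i,g_i$ be the old data and $x_i=E[g_i]$ the old plans. For all vehicles, let $\tau_i',c_i',g_i'$ be the new data, and define $x_i':=E[g_i']$. Put $J:=(-\infty,t_0+b]$. Statements about a predecessor are to be ignored for the first vehicle of the lane.

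\smallskip
\emph{Step 1: the old ceilings do not change on $J$.}
If $\tau_i'\ne\tau_i$, then (P3) and Assumption~\ref{as:length} give $c_i,c_i'\ge t_0+2b$. For $t\in J$, both $G(t-c_i)$ and $G(t-c_i')$ then equal $-v_mb/2$. Hence~\eqref{eq:ceiling} gives, for every earlier vehicle,
\begin{equation}\label{eq:agree}
g_i'=g_i\quad\text{on }J.
\end{equation}

\smallskip
\emph{Step 2: up to time $t_0$, $x_i'$ is the actual motion.}
For an earlier vehicle, \eqref{eq:agree} gives $x_i\le g_i'$ and $x_i'\le g_i$ on $J$. Applying Lemma~\ref{aux:local} twice, we get $x_i'=x_i$ on $(-\infty,t_0]$.

Suppose the newcomer is in this lane, with index $n$. The overcrowding rule provides a trajectory $z$ that equals $f_n$ up to $t_0$ and satisfies $z\le x_{n-1}-l$ from $t_0$ on. (If $n=1$, take $z=f_1$.) This inequality also holds before $t_0$, where $z$ has full speed and so $x_{n-1}-z$ is nonincreasing. On $J$ we therefore have
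\begin{gather*}
z\le g_{n-1}-l=g_{n-1}'-l,\\
z\le f_n\le -L+v_mb\le -v_mb\le G(\cdot-c_n').
\end{gather*}
So $z\le g_n'$ on $J$, and Lemma~\ref{aux:local} gives $f_n=z\le x_n'\le f_n$ on $(-\infty,t_0]$.

\smallskip
\emph{Step 3: the algorithm assigns $x_i'$.}
If $\tau_i'<t_0$, then (P1) and (P3) show that $\tau_j'=\tau_j$ for all $j\le i$. So $g_i'=g_i$, and the old plan is already $x_i'$. This covers every vehicle that is not replanned.

Now let $c_i'>t_0$. Proceeding from front to back, we may assume that the predecessor's plan is $x_{i-1}'$. By Step~2, $x_i'$ has the required state at $t_0$. By Lemma~\ref{aux:schedule}, it meets the terminal and separation constraints. Hence its restriction to $[t_0,c_i']$ is feasible.

Let $x$ be any feasible solution. Extend it to a trajectory by the actual motion before $t_0$ and at full speed after $c_i'$. We compare $x$ with the three terms of $g_i'$.
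\begin{itemize}
\item We have $x\le f_i$, since $x=f_i$ up to $t_i$ and $\dot x\le v_m$.
\item We have $x\le G(\cdot-c_i')$ by~\eqref{eq:launch}.
\item We have $x\le x_{i-1}'-l\le g_{i-1}'-l$. The first inequality holds up to $t_0$ by Step~2 and Lemma~\ref{aux:schedule}. It persists up to $\max\{t_0,c_{i-1}'\}$ by the separation constraint and continuity. After that time $x_{i-1}'$ has full speed, so the gap cannot shrink.
\end{itemize}
Thus $x\le g_i'$, and so $x\le x_i'$. On $[t_0,c_i']$ we have $x_i'\le0$, whence $|x|\ge|x_i'|$. By continuity, the two integrals are equal only if $x=x_i'$ on that interval. So $x_i'$ is the unique minimizer, and~\eqref{eq:invariant} holds after the run.
\end{proof}

\subsection*{A. Proof of Lemma~\ref{aux:envelope}}

Put $q(t):=a_mt^2/2$. A function $y$ has an $a_m$-Lipschitz derivative if and only if $y+q$ is convex and $y-q$ is concave. Indeed, these two conditions give opposite inequalities between the left and right derivatives of $y$, so they force $y$ to be differentiable. For differentiable $y$, they say exactly that $\dot y(t)+a_mt$ is nondecreasing and $\dot y(t)-a_mt$ is nonincreasing.

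Let $\mathcal K$ be the set of nondecreasing, $v_m$-Lipschitz functions $y\le g$ for which $y+q$ is convex. It contains every trajectory below $g$, so it is nonempty. Each of its defining conditions is preserved by pointwise suprema. Hence $x:=\sup\mathcal K$ belongs to $\mathcal K$. It remains to show that $x-q$ is concave, for then $x$ is a trajectory and we may take $E[g]:=x$.

For $h>0$, write $A_hy(t):=\tfrac12\big(y(t+h)+y(t-h)\big)$, and note that $A_hq=q+q(h)$. A continuous function is concave exactly when it is midpoint concave. So, for continuous $y$,
\begin{equation}\label{eq:midpoint}
y-q\text{ is concave}\iff A_hy-q(h)\le y\ \text{ for all }h>0.
\end{equation}
Fix $h>0$ and let $\tilde x:=A_hx-q(h)$. This function is nondecreasing and $v_m$-Lipschitz, and $\tilde x+q=A_h(x+q)-2q(h)$ is convex. Let $\phi$ be any of the trajectories whose minimum is $g$. From $x\le\phi$ and~\eqref{eq:midpoint} we get
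\[
\tilde x\le A_h\phi-q(h)\le\phi .
\]
Hence $\tilde x\le g$, so $\tilde x\in\mathcal K$, and therefore $\tilde x\le x$. By~\eqref{eq:midpoint}, $x-q$ is concave.\qed

\subsection*{B. Proof of Lemma~\ref{aux:local}}

Let $y$ be the trajectory that follows $x$ up to $t_0$ and then brakes fully:
\[
\dot y(t)=\max\{0,\ \dot x(t_0)-a_m(t-t_0)\}\quad\text{for }t\ge t_0 .
\]
Since $\dot y\le\dot x$, we have $y\le x\le g$ on $(-\infty,t_0+b]$. From $t_0+b$ on, $y$ is constant while $g$ is nondecreasing. So $y\le g$ everywhere, and hence $y\le E[g]$. On $(-\infty,t_0]$ this is the claim.\qed

\subsection*{C. Proof of Lemma~\ref{aux:schedule}}

Consider the trajectories
\[
\lambda_i(t):=v_m(t-c_i)=-L+v_m(t-\tau_i).
\]
By (P1), $\lambda_i\le f_i$, and $\lambda_i\le\lambda_{i-1}-l$ for $i>1$. By~\eqref{eq:launch}, $\lambda_i\le G(\cdot-c_i)$. Induction on $i$ now gives $\lambda_i\le g_i$. So $E[g_i]$ exists by Lemma~\ref{aux:envelope}, and
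\[
\lambda_i\le E[g_i]\le G(\cdot-c_i).
\]
The two outer functions coincide on $[c_i,\infty)$, which proves~\eqref{eq:cross}. For $i>1$, the trajectory $E[g_i]+l$ lies below $g_{i-1}$, and hence below $E[g_{i-1}]$. This proves~\eqref{eq:gap}.\qed

\end{document}
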